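\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}

\title{Inference on LATEs with covariates:\\ a short proof and a corrected constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Boot and Nibbering (2024) propose a $t$-test for a weighted average of local average treatment effects (LATEs) that allows for many covariate groups and weak instruments. Their proof of its validity uses a central limit theorem for quadratic forms and a table-by-table analysis of eighty index sums. This paper gives a short proof from classical moment inequalities and Lyapunov's theorem. The proof also shows that one constant in their variance correction must be 6 instead of 2. With this change, every part of their theorem holds under the original assumptions. Without it, the claim of exact coverage in large enough cells is false, and we derive the limit that holds instead.
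\end{abstract}

\section{Introduction}

When a binary instrument is valid given discrete covariates, a saturated specification targets a positively weighted average of local average treatment effects (LATEs), as shown by Angrist and Imbens (1995). Saturation creates one instrument per covariate group, so inference must cope with many, possibly weak, instruments. The main result of Boot and Nibbering (2024, Theorem 2), henceforth BN, addresses this problem for the saturated instrumental variable estimator (SIVE). It states that their $t$-statistic is asymptotically normal with variance at most one, and gives conditions under which that variance equals one.

The difficult step is the convergence of the variance estimator. BN expand the variances of its components into sums over as many as ten indices. They enumerate the nonzero terms symbolically and bound eighty of them in three tables, with the help of eleven auxiliary matrix results. The bias correction and the smallest groups are treated separately. Normality comes from the limit theorem for quadratic forms of Chao, Swanson, Hausman, Newey, and Woutersen (2012), in the version of Evdokimov and Koles\'ar (2018).

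This paper removes both the enumeration and that limit theorem. Covariate groups are independent, so the variance of the variance estimator is a sum over groups. Within a group there is then no need to find out which terms vanish. One application of H\"older's inequality reduces the main part of the estimator to ordinary sample variances, and another disposes of the bias correction. For normality, we drop the quadratic part of the score in the few groups that carry much signal. What remains is a sum of small independent terms. The same argument covers all group sizes and identification strengths.

We also find that the theorem is not true exactly as printed. The bias calculation in BN misses a term, so their correction leaves a bias even when each group has four individuals at each instrument value. Changing one constant repairs this, and we prove all parts of the theorem for the repaired estimator. For the printed estimator, the same proof gives the exact limit and shows which claims survive.

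We know of no proof of the theorem other than that of BN. The closest related results are those of Yap (2025) and Koles\'ar, Min, Wang, and Zhang (2026). They allow more general designs, but study different variance estimators, built on the leave-out approach of Anatolyev and S\o{}lvsten (2023). Several of our ingredients are known. We write the variance estimator of Hartley, Rao, and Kiefer (1969) as an average of products of differences, a form that goes back to Grubbs (1948). The unbiased estimators of variance products are due to BN, and we verify them again. Our normalizing rate includes a term for effect heterogeneity, as in Yap (2025). Treating large and small strata differently is familiar from stratified inference; see the discussion in Tuvaandorj (2024). No lemma of BN is used.

Section~\ref{sec:setup} describes the setting. Section~\ref{sec:sive} defines the test and states the results. Section~\ref{sec:example} gives counterexamples for the printed constant, and Section~\ref{sec:conclusion} concludes. The appendix contains all proofs.

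\section{LATEs in a saturated specification}\label{sec:setup}

For $i=1,\dots,n$, we observe an outcome $Y_i$, a binary treatment $T_i$, a binary instrument $Q_i$, and covariates $X_i\in\{x_1,\dots,x_G\}$. Write $T_i(z)$ and $Y_i(z,t)$ for the potential treatments and outcomes. \emph{Group} $g$ consists of the $n_g$ individuals with $X_i=x_g$. The instrument divides it into two \emph{cells}, of sizes $m_{1,g}$ and $m_{0,g}$. We denote a generic cell by $s$ and its size by $m_s$. When $i$, $s$ and $g$ occur together, $i\in s\subset g$. Let
\[
\kappa_g=m_{1,g}m_{0,g}/n_g,\qquad\text{so that}\qquad 1/\kappa_g=1/m_{1,g}+1/m_{0,g}.
\]
For an $n$-vector $y$, let $\Delta_g y$ be its average over the cell of group $g$ with $Q_i=1$, minus its average over the cell with $Q_i=0$.

As in BN, the means of $T_i$ and $Y_i$ given $(Q,X)$ are constant within cells. The first stage and reduced form coefficients are $\pi_g=\E[\Delta_gT|Q,X]$ and $\theta_g=\E[\Delta_gY|Q,X]$. We impose the assumptions of BN and keep their numbering.

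\begin{assumption}\label{a1}
For $z,t\in\{0,1\}$, $(Y_i(z,t),T_i(z))$ is independent of $Q_i$ given $X_i$, and $Y_i(1,t)=Y_i(0,t)\equiv Y_i(t)$ a.s. In each group, either $T_i(1)\ge T_i(0)$ a.s.\ or $T_i(1)\le T_i(0)$ a.s. The means of the potential outcomes are bounded.
\end{assumption}
\begin{assumption}\label{a2}
Almost surely, every cell has $m_s\ge2$.
\end{assumption}
\begin{assumption}\label{a3}
At least one group has $\pi_g\ne0$.
\end{assumption}
\begin{assumption}\label{a4}
With $u_i=T_i-\E[T_i|Q,X]$ and $\varepsilon_i=Y_i-\E[Y_i|Q,X]$, the pairs $(u_i,\varepsilon_i)$ are independent given $(Q,X)$.
\end{assumption}

As in the proofs of BN, the bound in Assumption~\ref{a1} is uniform over groups, so that $\theta_g$ is uniformly bounded. By Imbens and Angrist (1994), Assumption~\ref{a1} gives $\theta_g=\pi_g\tau_g$, where $\tau_g=\E[Y_i(1)-Y_i(0)|T_i(1)\ne T_i(0),X_i=x_g]$ is the LATE of group $g$. We set $\tau_g=0$ if $\pi_g=0$. Identification strength is measured by
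\[
\mu_n=\sum_g\kappa_g\pi_g^2,
\]
which is $n\,\mathrm{FS}$ in the notation of BN.

\section{The saturated estimator and its $t$-test}\label{sec:sive}

\subsection{The estimand}

Let $P$ project on the interactions of the instrument with the group dummies, after partialling out those dummies. Let $M$ subtract cell means, and let $D$ be diagonal with $D_{ii}=a_s\equiv\kappa_g/(m_s(m_s-1))$. With $A=P-MDM$, the estimator, due to Chao, Swanson, and Woutersen (2023), and its estimand are
\[
\hat\beta=\frac{T'AY}{T'AT},\qquad \beta=\frac{\E[T'AY|Q,X]}{\E[T'AT|Q,X]}.
\]
The identification result of BN follows along the way, in Appendix~\ref{app:estimand}.

\begin{theorem}\label{thm:id}
If Assumptions~\ref{a1} to \ref{a4} hold, then $\beta=\sum_g\kappa_g\pi_g^2\tau_g/\mu_n$.
\end{theorem}

\subsection{The variance estimator}\label{sec:var}

Let $R$ be a linear combination of $Y$ and $T$, such as $Y-T\beta$. We need to estimate the variance $\Omega=\V[S|Q,X]$ of the score $S=T'AR$. Put $v_i=R_i-\E[R_i|Q,X]$, and let $\sigma_{u,i}^2$, $\sigma_{v,i}^2$ and $\sigma_{uv,i}$ be the conditional second moments of $(u_i,v_i)$. With $\hat w_i=([MT]_i,[MR]_i)'$, BN estimate these by
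\begin{equation}\label{eq:hrk}
\hat\Sigma_i=\begin{pmatrix}\hat\sigma_{u,i}^2&\hat\sigma_{uv,i}\\ \hat\sigma_{uv,i}&\hat\sigma_{v,i}^2\end{pmatrix}
=\begin{cases}
\dfrac{m_s}{m_s-2}\Big(\hat w_i\hat w_i'-\dfrac{\sum_{j\in s}\hat w_j\hat w_j'}{m_s(m_s-1)}\Big)&\text{if }m_s\ge3,\\[8pt]
4\hat w_i\hat w_i'&\text{if }m_s=2.
\end{cases}
\end{equation}
The first case is the Hartley--Rao--Kiefer (HRK) estimator, with the inverse of the elementwise square $M\odot M$ written out. The uncorrected estimator of $\Omega$ is
\[
\hat\Omega_1=\sum_i f_i'\hat\Sigma_if_i,\qquad f_i=([AR]_i,[AT]_i)'.
\]
Its bias involves the following sums over ordered pairs,
\[
p_s=\sum_{i\ne j\in s}\sigma_{u,i}^2\sigma_{v,j}^2,\qquad
q_s=\sum_{i\ne j\in s}\sigma_{uv,i}\sigma_{uv,j},\qquad
\chi_g=\frac1{n_g^2}\sum_{\substack{i,j\in g\\ Q_i\ne Q_j}}(\sigma_{u,i}^2\sigma_{v,j}^2+\sigma_{uv,i}\sigma_{uv,j}).
\]
Let $\tilde p_s$, $\tilde q_s$ and $\tilde\chi_g$ be the same sums with \eqref{eq:hrk} plugged in. Put $\alpha_s=(m_s-1)(m_s-2)$ and, for $m_s\ge4$,
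\begin{equation}\label{eq:pq}
\hat q_s=\frac{\alpha_s(\tilde p_s+\alpha_s\tilde q_s)}{(\alpha_s+1)(\alpha_s-2)},\qquad
\hat p_s=\tilde p_s+\frac{2\hat q_s}{\alpha_s}.
\end{equation}
For a constant $K\in\{2,6\}$, the bias correction is
\begin{equation}\label{eq:corr}
\hat\Omega_2=\sum_{g:\,n_g>4}\tilde\chi_g+\sum_{s:\,m_s\ge4}a_s^2\Big(\hat p_s+\hat q_s+\frac{2\hat p_s+K\hat q_s}{m_s-1}\Big).
\end{equation}
The difference $\hat\Omega=\hat\Omega(R)=\hat\Omega_1-\hat\Omega_2$ is a quadratic form in $R$. The test statistic is
\[
t_n=\frac{\hat\beta-\beta}{\sqrt{\hat{\V}}},\qquad \hat{\V}=\frac{\hat\Omega(Y-T\hat\beta)}{(T'AT)^2}.
\]

\begin{remark}\label{rem:match}
The estimator of BN is the case $K=2$. In their Appendix C.2.3, pairs within a cell receive the weight $A_{ij}^2+2C_{ij}$, where the blocks displayed in their Appendix A give $C_{ij}=a_s^2/(m_s-1)$. Their factors $B_{1,ij}$ and $B_{2,ij}$ are the two coefficients in
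\[
\hat p_s+\hat q_s=\frac{\alpha_s^2\,\tilde p_s+\alpha_s(\alpha_s+2)\,\tilde q_s}{(\alpha_s+1)(\alpha_s-2)}.
\]
Their formulas are written for $m_s\ge3$. For smaller cells we follow their text, which applies the correction across cells when $m_{1,g}\ge3$ or $m_{0,g}\ge3$, that is, when $n_g>4$.
\end{remark}

\subsection{Assumptions}

The last assumption of BN restricts the error moments.

\begin{assumption}\label{a5}
Almost surely and uniformly in $i$ and $n$, given $(Q,X)$, the variances of $u_i$ and $\varepsilon_i$ are bounded away from zero, their absolute correlation is bounded away from one, and their eighth moments are bounded.
\end{assumption}

Nothing is assumed about the growth of $G$ or of the largest group. The errors in a cell need not be identically distributed, and we do not need $\tau_g$ or $\beta$ to be bounded. From here on, $c$ stands for a positive constant that depends only on the bounds in Assumptions~\ref{a1} and \ref{a5} and may change from line to line.

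\subsection{Large sample theory}

The theorem rests on three lemmas. In each of them, Assumptions~\ref{a1} to \ref{a5} hold, we condition on $(Q,X)$, and the coefficients of $Y$ and $T$ in $R$ are nonrandom and lie in $[-1,1]$. Define
\[
\zeta_g=\E[\Delta_gR],\qquad r_g=1+\kappa_g(\pi_g^2+\zeta_g^2),\qquad r=\sum_g r_g\ \ge\ G+\mu_n.
\]
The first lemma gives normality of the score.

\begin{lemma}\label{lem:clt}
Let $R=(Y-T\beta)/\sqrt{1+\beta^2}$. Then $r/c\le\Omega\le cr$, and $S/\sqrt\Omega\to_dN(0,1)$ if $r\to\infty$.
\end{lemma}

The second lemma replaces the enumeration in BN.

\begin{lemma}\label{lem:conc}
$\E|\hat\Omega|\le cr$ and $\V[\hat\Omega]\le cr$.
\end{lemma}

The third lemma gives the bias of the variance estimator.

\begin{lemma}\label{lem:mean}
$\E[\hat\Omega]-\Omega=3\sum_{g:\,n_g=4}\chi_g+\sum_s\delta_s$, where, for some $e_s\in[0,c]$,
\[
\delta_s=\begin{cases}
a_s^2(p_s+q_s)+e_s&\text{if }m_s=2,\\
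a_s^2(2p_s+4q_s)&\text{if }m_s=3,\\
(6-K)\,a_s^2q_s/(m_s-1)&\text{if }m_s\ge4.
\end{cases}
\]
\end{lemma}

For the main result, take $R=Y-T\beta$ and let $\lambda_n=\Omega/\E[\hat\Omega|Q,X]$. Rescaling $R$ does not change this ratio.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} to \ref{a5} hold, and let $\mu_n/\sqrt G\to_{a.s.}\infty$. For $K\in\{2,6\}$, the estimator $\hat{\V}$ is positive with probability tending to one, and
\[
t_n/\sqrt{\lambda_n}\to_dN(0,1).
\]
\textbf{(a)} If $K=6$, then $\lambda_n\le1$. In addition, (i) $\lambda_n\to_{a.s.}1$ if $\mu_n/G\to_{a.s.}\infty$; (ii) $\lambda_n=1$ if all $m_s\ge4$; (iii) $\lambda_n\in[1/4,1]$ if all $m_s\ge3$.

\noindent\textbf{(b)} If $K=2$, then (i) and the lower bound in (iii) still hold. The bound $\lambda_n\le1$ holds if all $q_s\ge0$, in particular if the errors are identically distributed within cells. In place of (ii), if all $m_s\ge4$,
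\begin{equation}\label{eq:printed}
\frac1{\lambda_n}=1+\frac4\Omega\sum_s\frac{a_s^2q_s}{m_s-1}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} proves the lemmas and the theorem. BN write the conclusion as $t_n\to_dN(0,\lambda)$, which follows whenever $\lambda_n\to_p\lambda$. We keep the index $n$ because the assumptions do not force a limit: the design may alternate between cells of three and cells of four. Whether or not a limit exists, $\lambda_n\le1$ implies that the usual confidence interval has at least nominal asymptotic coverage.

\begin{remark}\label{rem:robust}
The proof also covers the identification-robust test of BN. If only $G+\mu_n\to_{a.s.}\infty$, then $T'A(Y-T\beta)/\{\lambda_n\hat\Omega(Y-T\beta)\}^{1/2}\to_dN(0,1)$, and parts (a) and (b) are unchanged.
\end{remark}

\section{Two counterexamples}\label{sec:example}

We show that part (a) fails for $K=2$, so the change of constant cannot be avoided.

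\textbf{Set-up:} Let every cell have four members, so that $\kappa_g=2$ and $a_s=1/6$. Draw $\xi_i$ independently and uniformly on $[0,1]$, and set
\[
T_i(z)=1[\xi_i\le(1+2z)/4],\qquad Y_i(0)=Y_i(1)=1[\xi_i\le1/2].
\]
Then $\pi_g=1/2$, $\theta_g=\beta=0$ and $\mu_n=G/2$. In both cells, $\sigma_{u,i}^2=3/16$, $\sigma_{v,i}^2=1/4$ and $\sigma_{uv,i}=1/8$. All conditions of Theorem~\ref{thm:main} hold as $G\to\infty$.

\textbf{Exact coverage fails:} Here $p_s=9/16$, $q_s=3/16$ and $\chi_g=1/32$. Formula \eqref{eq:Omega} below gives $\Omega/G=\frac18+\frac1{32}+\frac1{24}=\frac{19}{96}$. The bias in Lemma~\ref{lem:mean} is $G/72$. Hence $t_n\to_dN(0,57/61)$, whereas BN claim variance one.

\textbf{The upper bound fails without identical distributions:} Replace $Y_i$ by $1-Y_i$ for two fixed members of each cell. The assumptions still hold, but now $q_s=-1/16$ and $\chi_g=3/128$. Then $\Omega/G=\frac18+\frac3{128}+\frac1{36}=\frac{203}{1152}$, and the bias is $-G/216$. The limiting variance is $609/593>1$.

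The distortions are small. A nominal 5\% test has limiting size of about 4.3\% in the first design and 5.3\% in the second.

\section{Conclusion}\label{sec:conclusion}

In a saturated specification, the score and its variance estimator are sums over independent groups. Crude moment bounds within each group therefore suffice for the limit theory. Only the mean of the variance estimator has to be computed exactly, and that computation shows that the correction \eqref{eq:corr} should be used with $K=6$.

\appendix

\section{Definitions and notation}\label{app:defs}

We condition on $(Q,X)$ throughout, along a realization for which the almost sure conditions hold. Unconditional limits follow by dominated convergence. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|\xi\|_k=(\E|\xi|^k)^{1/k}$.

We use two classical facts about independent centered variables $\xi_j$. The Marcinkiewicz--Zygmund inequality, combined with Minkowski's, gives
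\begin{equation}\label{eq:mz}
\Big\|\sum_j\xi_j\Big\|_8^2\le c\sum_j\|\xi_j\|_8^2 .
\end{equation}
Lyapunov's theorem states that the standardized row sums of a triangular array converge to $N(0,1)$ if $\sum_j\E\xi_j^4/(\sum_j\E\xi_j^2)^2\to0$.

Let $R$ be as in the lemmas, and put $w_i=(u_i,v_i)'$ and $h_{ij}=u_iv_j+u_jv_i$. By Assumptions~\ref{a1} and \ref{a5}, $|\zeta_g|\le c$ and $\|w_i\|_8\le c$.

\textbf{The matrix $A$.} After partialling out, the instrument of group $g$ has entries $\pm\kappa_g/m_s$ on that group and squared length $\kappa_g$. Hence $P_{ii}=\kappa_g/m_s^2$ and
\begin{equation}\label{eq:A}
x'Ay=\sum_g\Big\{\kappa_g\,\Delta_gx\,\Delta_gy-\sum_{s\subset g}a_s\sum_{i\in s}[Mx]_i[My]_i\Big\}.
\end{equation}
It follows that $A_{ii}=0$, and that for $i\neq j$ the entry $A_{ij}$ is $a_s$ within a cell, $-1/n_g$ across the two cells of a group, and zero across groups. Therefore
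\begin{equation}\label{eq:rows}
\sum_jA_{ij}^2=P_{ii}\,\kappa_g\Big(\frac1{m_s-1}+\frac1{n_g-m_s}\Big)\in[P_{ii},2P_{ii}],\qquad \sum_{i\in g}P_{ii}=1 .
\end{equation}
By \eqref{eq:A}, the mean of $f_i$ is $d_i=\pm(\kappa_g/m_s)(\zeta_g,\pi_g)'$, which is constant within a cell. Also, $f_i-d_i=\sum_jA_{ij}(v_j,u_j)'$. From $\kappa_g\le m_s$, \eqref{eq:mz} and \eqref{eq:rows},
\begin{equation}\label{eq:f}
|d_i|\le c,\qquad |d_i|^2\le P_{ii}r_g,\qquad \|f_i-d_i\|_8^2\le cP_{ii}.
\end{equation}
We write $L_i=d_i'w_i$.

\textbf{The HRK estimator.} For $m_s\ge3$,
\begin{equation}\label{eq:grubbs}
\hat\Sigma_i=\underset{(j,k)}{\operatorname{average}}\ (w_i-w_j)(w_i-w_k)',
\end{equation}
where $(j,k)$ runs over the $\alpha_s$ ordered pairs of distinct members of $s\setminus\{i\}$. To see this, note that $w_i-w_j=\hat w_i-\hat w_j$. The sum over all $j,k\in s$ is thus $m_s^2\hat w_i\hat w_i'$. Terms with $j=i$ or $k=i$ vanish, and those with $j=k$ add up to $m_s\hat w_i\hat w_i'+\sum_j\hat w_j\hat w_j'$. Subtracting and dividing by $\alpha_s$ gives \eqref{eq:hrk}. For $m_s=2$, \eqref{eq:grubbs} holds with $j=k$ the other member of the cell. In both cases $\|\hat\Sigma_i\|_4\le c$.

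For $m_s\ge3$, multiplying out \eqref{eq:grubbs} gives
\begin{equation}\label{eq:expand}
\hat\Sigma_i=w_iw_i'+\sum_{j<k\in s}\gamma_{ijk}(w_jw_k'+w_kw_j'),
\end{equation}
with $\gamma_{ijk}=-1/(m_s-1)$ if $i\in\{j,k\}$ and $\gamma_{ijk}=1/\alpha_s$ otherwise. These weights satisfy
\begin{equation}\label{eq:gamma}
\sum_{i\in s}\gamma_{ijk}=-\frac1{m_s-1},\qquad
\sum_{i\ne l\in s}\gamma_{ijk}\gamma_{ljk}=\frac{1}{(m_s-1)^2}-\frac{2}{(m_s-1)^2}-\frac{m_s-2}{\alpha_s^2}=-\frac1{\alpha_s}.
\end{equation}

\section{The score and proof of Theorem~\ref{thm:id}}\label{app:estimand}

Splitting $T$ and $R$ into means and errors gives
\begin{equation}\label{eq:S}
S=\sum_g\kappa_g\pi_g\zeta_g+\sum_iL_i+\sum_gU_g,\qquad U_g=\sum_{i<j\in g}A_{ij}h_{ij}.
\end{equation}
The variables $L_i$ and $h_{ij}$, $i<j$, are centered and mutually uncorrelated. Hence
\begin{equation}\label{eq:Omega}
\Omega=\Omega_L+\Omega_U,\qquad \Omega_L=\sum_i\E L_i^2,\qquad
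\Omega_U=\sum_{i<j}A_{ij}^2\E h_{ij}^2=\sum_g\chi_g+\sum_sa_s^2(p_s+q_s).
\end{equation}
By \eqref{eq:rows}, each $\chi_g$ and each $a_s^2(p_s+q_s)$ lies in $[0,c]$. Together with \eqref{eq:f}, this gives $\Omega\le cr$. The choice $R=T$ yields
\begin{equation}\label{eq:den}
\E[T'AT]=\mu_n,\qquad \V[T'AT]\le c(G+\mu_n).
\end{equation}
The choice $R=Y$ yields $\E[T'AY]=\sum_g\kappa_g\pi_g\theta_g$. The two means do not require Assumption~\ref{a5}, and Theorem~\ref{thm:id} follows from $\theta_g=\pi_g\tau_g$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Asymptotic normality: proof of Lemma~\ref{lem:clt}}

By the definition of $\beta$, $\E S=\sum_g\kappa_g\pi_g\zeta_g=0$. We first bound $\Omega$ from below. By Assumption~\ref{a5}, the covariance matrix of $(u_i,\varepsilon_i)$ has eigenvalues of at least some fixed $\ell>0$. We have
\[
\sqrt{1+\beta^2}\,L_i=\pm\frac{\kappa_g}{m_s}\{(\theta_g-2\beta\pi_g)u_i+\pi_g\varepsilon_i\},\qquad
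\sqrt{1+\beta^2}\,h_{ij}=(\varepsilon_j-2\beta u_j)u_i+u_j\varepsilon_i .
\]
The first identity and $\sum_g\kappa_g\pi_g(\theta_g-\beta\pi_g)=0$ give
\[
\Omega_L\ge\frac{\ell}{1+\beta^2}\sum_g\kappa_g\{(\theta_g-2\beta\pi_g)^2+\pi_g^2\}=\ell(r-G).
\]
In the second identity, integrate over individual $i$ and then over $j\ne i$. This gives $\E h_{ij}^2\ge\ell^2(2+4\beta^2)/(1+\beta^2)\ge2\ell^2$, so $\Omega_U\ge\ell^2G$ by \eqref{eq:rows}. Hence $\Omega\ge r/c$.

Next, $U_g$ is the term of group $g$ in \eqref{eq:A} at $(x,y)=(u,v)$. By \eqref{eq:mz}, $\|\Delta_gu\|_8^2$ and $\|\Delta_gv\|_8^2$ are at most $c/\kappa_g$. Since $a_sm_s\le2$, H\"older's inequality gives $\|U_g\|_4\le c$.

Call a group \emph{heavy} if $r_g>\sqrt r$. There are at most $\sqrt r$ heavy groups, so the sum of their $U_g$ has variance at most $c\sqrt r=o(\Omega)$. Drop these terms from \eqref{eq:S}. The rest has variance $\Omega(1+o(1))$ and is a sum of independent centered terms of two kinds:
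\begin{itemize}
\item $L_i$ for each individual in a heavy group, with fourth moment at most $c|d_i|^4\le cP_{ii}r_g$;
\item $\sum_{i\in g}L_i+U_g$ for each other group, with fourth moment at most $cr_g^2\le c\sqrt r\,r_g$, by \eqref{eq:mz} and \eqref{eq:f}.
\end{itemize}
The fourth moments add up to at most $cr^{3/2}=o(\Omega^2)$, so Lyapunov's theorem applies. \hfill$\square$

\subsection{Concentration of the variance estimator: proof of Lemma~\ref{lem:conc}}

The estimator $\hat\Omega$ is a sum of independent group contributions. It suffices to show that the contribution of group $g$ has absolute mean and variance of at most $cr_g$. We split it into three parts.

The first part is the effect of replacing $f_i$ by its mean in $\hat\Omega_1$. By H\"older's inequality and \eqref{eq:f},
\[
\Big\|\sum_{i\in g}(f_i'\hat\Sigma_if_i-d_i'\hat\Sigma_id_i)\Big\|_2
\le\sum_{i\in g}\|f_i-d_i\|_8\,\|\hat\Sigma_i\|_4\,\|f_i+d_i\|_8
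\le c\sum_{i\in g}P_{ii}\sqrt{r_g}=c\sqrt{r_g}.
\]

The second part is the group's share of $\hat\Omega_2$. It combines products of an entry of $\hat\Sigma_i$ and an entry of $\hat\Sigma_j$. The coefficients are at most $cA_{ij}^2$, because $\alpha_s\ge6$ in \eqref{eq:pq}. Its $L^2$ norm is thus at most $c\sum_{i,j\in g}A_{ij}^2\le c$.

The third part is $\sum_{i\in g}d_i'\hat\Sigma_id_i$, whose absolute mean is at most $c\sum_{i\in g}|d_i|^2\le cr_g$. Because $d_i$ is constant within a cell, \eqref{eq:expand} and \eqref{eq:gamma} give
\[
\sum_{i\in s}d_i'\hat\Sigma_id_i=\sum_{i\in s}L_i^2-\frac2{m_s-1}\sum_{j<k\in s}L_jL_k
\]
for $m_s\ge3$. For $m_s=2$, the right-hand side is doubled. Its terms are uncorrelated, so its variance is at most $c\sum_{i\in s}|d_i|^4\le cr_g$. \hfill$\square$

\subsection{Bias of the variance estimator: proof of Lemma~\ref{lem:mean}}

\textbf{The mean of $\hat\Omega_1$.} Since $A_{ii}=0$, the centered vector $w_i$ is independent of $(f_i,w_j,w_k)$ in \eqref{eq:grubbs}. Hence
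\begin{equation}\label{eq:split}
\E[f_i'\hat\Sigma_if_i]=\E(f_i'w_i)^2+\underset{(j,k)}{\operatorname{average}}\ \E[(f_i'w_j)(f_i'w_k)],
\end{equation}
where $f_i'w_j=L_j+\sum_lA_{il}h_{lj}$ for every $j$ in the cell of $i$. The first terms in \eqref{eq:split} add up to $\Omega_L+2\Omega_U=\Omega+\Omega_U$.

If $m_s\ge3$, then $j\ne k$ in the second term. A monomial in $(f_i'w_j)(f_i'w_k)$ has mean zero unless both $j$ and $k$ occur twice in it. This leaves
\begin{equation}\label{eq:pairings}
\E[(f_i'w_j)(f_i'w_k)]=a_s^2\,\E[h_{jj}h_{kk}+h_{jk}^2]=a_s^2(4\sigma_{uv,j}\sigma_{uv,k}+\E h_{jk}^2).
\end{equation}
Each ordered pair $(j,k)$ occurs for $m_s-2$ values of $i$, with weight $1/\alpha_s$. Since $\sum_{j\ne k\in s}\E h_{jk}^2=2(p_s+q_s)$, the second terms of the cell add up to
\begin{equation}\label{eq:six}
a_s^2\,\frac{2p_s+6q_s}{m_s-1}.
\end{equation}
This is where we depart from BN. Their Appendix C.2.2 reports $2p_s+2q_s$, which amounts to omitting $h_{jj}h_{kk}$ from \eqref{eq:pairings}.

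If $m_s=2$, then $j=k$ and $f_i'w_j=L_j+a_sh_{jj}-n_g^{-1}\sum_{l\in g\setminus s}h_{lj}$. The second terms of the cell then add up to $e_s+\chi_g$, where $e_s=\sum_{j\in s}\E(L_j+a_sh_{jj})^2\in[0,c]$. Let $\nu_g$ be the number of cells of size two in group $g$. By \eqref{eq:Omega},
\begin{equation}\label{eq:bias1}
\E\hat\Omega_1-\Omega=\sum_g(1+\nu_g)\chi_g+\sum_sa_s^2(p_s+q_s)+\sum_{s:\,m_s=2}e_s+\sum_{s:\,m_s\ge3}a_s^2\,\frac{2p_s+6q_s}{m_s-1}.
\end{equation}

\textbf{The mean of $\hat\Omega_2$.} By \eqref{eq:grubbs}, the mean of $\sum_{i\in s}\hat\Sigma_i$ is $\sum_{i\in s}\E[w_iw_i']$ if $m_s\ge3$, and twice that if $m_s=2$. The two cells of a group are independent. If $n_g>4$, then $\nu_g\le1$, and so $\E\tilde\chi_g=(1+\nu_g)\chi_g$.

In \eqref{eq:expand}, the term of a pair $j<k$ is uncorrelated with the terms of other pairs and with every $w_iw_i'$. Its entries are $\gamma_{ijk}$ times $2u_ju_k$, $h_{jk}$ and $2v_jv_k$. Thus \eqref{eq:gamma} gives
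\[
\E\tilde p_s=p_s-\frac4{\alpha_s}\sum_{j<k\in s}\sigma_{uv,j}\sigma_{uv,k}=p_s-\frac{2q_s}{\alpha_s},\qquad
\E\tilde q_s=q_s-\frac1{\alpha_s}\sum_{j<k\in s}\E h_{jk}^2=q_s-\frac{p_s+q_s}{\alpha_s}.
\]
Substituting in \eqref{eq:pq} gives $\E\hat q_s=q_s$ and $\E\hat p_s=p_s$. Subtracting the mean of \eqref{eq:corr} from \eqref{eq:bias1} proves the lemma. \hfill$\square$

\subsection{Completing the proof}

\textbf{Part I: the ratio $\lambda_n$.} Take $R$ as in Lemma~\ref{lem:clt}. We have $p_s-q_s=\sum_{j<k\in s}\E(u_jv_k-u_kv_j)^2\ge0$. Because $T_i$ is binary with a constant mean in each cell, $\sigma_{u,i}^2$ is also constant in each cell. Therefore
\[
p_s\ \ge\ q_s\ \ge\ -\sum_{i\in s}\sigma_{uv,i}^2\ \ge\ -\sum_{i\in s}\sigma_{u,i}^2\sigma_{v,i}^2=-\frac{p_s}{m_s-1}.
\]
For $m_s=3$, this gives $0\le\delta_s\le3a_s^2(p_s+q_s)$. For $m_s\ge4$, it gives $|q_s|\le(p_s+q_s)/2$, and so $|\delta_s|\le\frac23a_s^2(p_s+q_s)$. Comparing Lemma~\ref{lem:mean} with \eqref{eq:Omega}, we obtain for both values of $K$ that
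\[
\E\hat\Omega\ge\Omega/3,\qquad |\E\hat\Omega-\Omega|\le cG,\qquad\text{and}\qquad \E\hat\Omega\le4\Omega\ \text{ if all }m_s\ge3 .
\]
Since $\Omega\ge\mu_n/c$, the second bound gives (i). The third gives the lower bound in (iii). If $K=6$, or if all $q_s\ge0$, then every $\delta_s$ is nonnegative and $\lambda_n\le1$. If all $m_s\ge4$, Lemma~\ref{lem:mean} gives (ii) for $K=6$ and \eqref{eq:printed} for $K=2$. This proves (a) and (b).

\textbf{Part II: the statistic at the true value.} Suppose that $G+\mu_n\to\infty$, so that $r\to\infty$. We have $\E\hat\Omega\ge r/c$ by Part I and $\V[\hat\Omega]\le cr$ by Lemma~\ref{lem:conc}. Hence $\hat\Omega/\E\hat\Omega\to_p1$. Write $F(b)=\hat\Omega(Y-Tb)$. Lemma~\ref{lem:clt} now gives
\begin{equation}\label{eq:null}
\frac{T'A(Y-T\beta)}{\sqrt{\lambda_nF(\beta)}}=\frac{S}{\sqrt\Omega}\Big(\frac{\E\hat\Omega}{\hat\Omega}\Big)^{1/2}\to_dN(0,1),
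\end{equation}
which proves Remark~\ref{rem:robust}.

\textbf{Part III: estimating $\beta$.} Let $\mu_n/\sqrt G\to\infty$, so that $\sqrt{G+\mu_n}/\mu_n\to0$. By \eqref{eq:den}, $T'AT/\mu_n\to_p1$. Lemma~\ref{lem:conc} with $R=(Y-Tb)/\sqrt{1+b^2}$ gives, for every nonrandom $b$,
\[
\E|F(b)|\le c\rho(b),\qquad \rho(b)=(1+b^2)(G+\mu_n)+\sum_g\kappa_g(\theta_g-b\pi_g)^2 .
\]
Put $\rho=\rho(\beta)$ and $\eta=\sqrt{\rho/(G+\mu_n)}$. Then $\rho(\beta\pm\eta)\le2\rho+2\eta^2(G+2\mu_n)\le6\rho$. The quadratic polynomial $x\mapsto F(\beta+\eta x)/\rho$ is thus $O_p(1)$ at $x=-1,0,1$, so its coefficients are $O_p(1)$. By Lemma~\ref{lem:clt}, $T'A(Y-T\beta)=O_p(\sqrt\rho)$, and therefore
\[
\frac{\hat\beta-\beta}{\eta}=\frac{T'A(Y-T\beta)}{\eta\,T'AT}=O_p\Big(\frac{\sqrt{G+\mu_n}}{\mu_n}\Big)=o_p(1).
\]
It follows that $F(\hat\beta)-F(\beta)=o_p(\rho)$. By Part II, $F(\beta)\ge\rho/c$ with probability tending to one, so $F(\hat\beta)/F(\beta)\to_p1$. Hence, with probability tending to one, $\hat{\V}>0$ and $t_n=T'A(Y-T\beta)/F(\hat\beta)^{1/2}$. The theorem follows from \eqref{eq:null}. \hfill$\square$

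\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Anatolyev, S. and M. S\o{}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236.
\item Angrist, J. D. and G. W. Imbens (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. \emph{Journal of the American Statistical Association} 90, 431--442.
\item Boot, T. and D. Nibbering (2024). Inference on LATEs with covariates. arXiv:2402.12607, version dated December 2024.
\item Chao, J. C., N. R. Swanson, J. A. Hausman, W. K. Newey, and T. Woutersen (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory} 28, 42--86.
\item Chao, J. C., N. R. Swanson, and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{Journal of Econometrics} 235.
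\item Evdokimov, K. S. and M. Koles\'ar (2018). Inference in instrumental variables analysis with heterogeneous treatment effects. Working paper.
\item Grubbs, F. E. (1948). On estimating precision of measuring instruments and product variability. \emph{Journal of the American Statistical Association} 43, 243--264.
\item Hartley, H. O., J. N. K. Rao, and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64, 841--851.
\item Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\item Koles\'ar, M., P. Min, W. Wang, and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.
\item Tuvaandorj, P. (2024). A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764.
\item Yap, L. (2025). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.
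\end{list}

\end{document}
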